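# How many kinds of moody conditional cooperators can coexist in the multiplayer iterated Prisoner's Dilemma, and how different they can be

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grujić, Cuesta and Sánchez (2012) found that cooperators, defectors and moody conditional cooperators coexist under replicator dynamics in groups of up to four players, but not in infinite groups. They asked whether several subclasses of moody conditional cooperators could sustain mixed equilibria in larger groups. We show that they can, and we determine to what extent. For every $m$ and every group size $n\ge2$, there are $m$ weakly conditional moody strategies with an interior equilibrium that attracts every interior orbit. (When payoffs are additive, at most one group size is left out.) In large enough groups, slow updating can replace weak conditioning. If error rates are bounded below, the coexisting $m$-tuples fill a volume of exact order $n^{-(m-1)}$. Under the same bound, the cooperation rates present at any rest point differ by $O(1/n)$, and we find the best leading coefficient valid for all such bounds. Finally, in large enough groups, the strategy fitted to the first experiment of Grujić et al. (2010) coexists stably with a slow type whose members pass for steady cooperators or steady defectors.

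## 1. Introduction

People who play a repeated Prisoner's Dilemma with several partners at once respond both to those partners and to their own last move. After cooperating, they are more likely to cooperate again if many partners did so. After defecting, they largely ignore the others. Grujić et al. (2010) called this moody conditional cooperation. They observed it side by side with persistent defection and a little persistent cooperation. The rule has since been compared across experiments (Grujić et al., 2014) and linked to reinforcement learning (Cimini and Sánchez, 2014; Ezaki et al., 2016).

Grujić, Cuesta and Sánchez (2012), hereafter GCS, asked whether such a mixture can be an evolutionary equilibrium. They applied the replicator dynamics to three strategies, one for each behavior. They located a stable interior point for groups of $n\le4$ players and none for $n=5$. For $n\to\infty$ they found that not even two strategies coexist. Since the experiment corresponds to $n=9$, they suggested that the single moody type might hide many subclasses, and left open whether this variability can sustain mixed equilibria. Stable mixtures of a few types are known for other strategy sets, such as threshold reciprocators (Boyd and Richerson, 1988) and hump-shaped responders (Otsubo et al., 2026). We know of no answer to the question of GCS.

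Here we answer it within their model, with a construction and a matching bound. Any number of moody types can coexist in groups of any size, with error rates that do not shrink as the group grows. The only case we leave out is a single group size when payoffs are additive. However, with error rates bounded below, coexisting types must cooperate at rates that agree to order $1/n$. What separates them is how long they persist in an action and how strongly they react. These traits fix the correlation between a player and her partners, which disappears in the limit taken by GCS.

Two ideas from ecology lie behind this picture. Fluctuations can act as extra resources (Levins, 1979), and similar species coexist only in a small region of parameters (Meszéna et al., 2006). Our expansion in $1/n$ is a refined mean field approximation in the sense of Gast et al. (2018); heterogeneous versions are due to Allmeier and Gast (2022) and Ying (2026). We need it for individual players of arbitrarily rare types, and with derivatives in the frequencies, so we prove it directly.

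Section 2 sets up the model. Section 3 treats groups of a given size and Sec. 4 treats large groups. Section 5 proves the bounds, and Sec. 6 returns to the experiments. Two auxiliary lemmas are proved in the appendices.

## 2. Game, strategies and payoffs

Each member of a group of $n$ players faces the other $N=n-1$ in a Prisoner's Dilemma with payoffs $T>R>P\ge S$. We write
$$d=T+S-R-P,\qquad c(s)=P-S+ds=s(T-R)+(1-s)(P-S).$$
Thus $c(s)$ is the cost of cooperating when a fraction $s$ of the opponents cooperate. Payoffs are *additive* if $d=0$. The experiment used $T=10$, $R=7$, $P=S=0$, so that $d=3$ and $c(s)=3s$.

Let $a_u\in\{0,1\}$ indicate that player $u$ cooperates, and let $X_u=N^{-1}\sum_{w\ne u}a_w$. A moody strategy is a triple $(q,p_0,p_1)$. After defecting, its user cooperates with probability $q$. After cooperating, she does so again with probability $p_C(X_u)=p_0+\delta X_u$, where $\delta=p_1-p_0$. For $0<\varepsilon<1/2$, the strategies with error rates at least $\varepsilon$ form the set
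$$\Theta_\varepsilon=\{(q,p_0,p_1):\ \varepsilon\le q\le p_0\le p_1\le1-\varepsilon\}.$$
The cooperators C and defectors D of GCS are the triples $(p,p,p)$ and $(1-p,1-p,1-p)$, with $p>1/2$.

The population contains $m$ types, with frequencies $x$ in the simplex $\Delta$. The members of a group are drawn independently, and their play is in its stationary state. We write $E_i$ for the expectation given that player 1 has type $i$, and $E_{ij}$ when in addition player 2 has type $j$. The cooperation rate of type $i$ is $r_i=E_ia_1$, and $\bar r=\sum_ix_ir_i$. Its payoff per opponent is
$$W_i(x)=E_i\big[P+(T-P)X_1-(P-S)a_1-d\,a_1X_1\big].\tag{1}$$
Frequencies obey the replicator equation $\dot x_i=x_i(W_i-x\cdot W)$.

We say that the strategies *coexist at* $x^\circ$ if $x^\circ$ is an interior rest point and the Jacobian $W'$ satisfies
$$y\cdot W'(x)\,y<0\quad\text{for all }x\in\Delta\text{ and all }y\neq0\text{ with }\textstyle\sum_iy_i=0.\tag{2}$$
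This is the condition for a strictly stable game (Hofbauer and Sandholm, 2009). It forces the strategies to be distinct, and it gives $(x-x^\circ)\cdot W(x)<0$ for $x\ne x^\circ$. Hence $x^\circ$ is evolutionarily stable, $\sum_ix_i^\circ\log x_i$ is a strict Lyapunov function, and every interior orbit converges to $x^\circ$.

Coexistence is unaffected if we multiply the payoffs by a positive constant or add a common function to them. By compactness and the implicit function theorem, it also survives any perturbation that is small in $C^1(\Delta)$, and $x^\circ$ then moves only slightly.

It will be convenient to describe strategies relative to a level of cooperation $\kappa\in(0,1)$. We define the *persistence* $\lambda$, the *sensitivity* $\chi$ and the *bias* $h$ by
$$\lambda=p_C(\kappa)-q,\qquad \chi=\frac{\kappa\delta}{1-\lambda},\qquad \frac{q}{1-\lambda}=\kappa+\frac hN .$$
Conversely,
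$$\begin{gathered}q=(1-\lambda)(\kappa+h/N),\qquad p_0-q=\lambda-\chi(1-\lambda),\qquad \delta=\chi(1-\lambda)/\kappa,\\ 1-p_1=(1-\lambda)\big[(1-\kappa)(1-\chi/\kappa)-h/N\big].\end{gathered}\tag{3}$$

If a constant fraction $s$ of her opponents cooperate, a player cooperates at the rate
$$\rho(s)=\frac{q}{1+q-p_C(s)}=\frac{\kappa+h/N}{1-\chi(s-\kappa)/\kappa}.$$
We call $\rho$ her *response curve*. When $q>0$ and $p_1<1$ it has exactly one fixed point in $(0,1)$, which is simple. Indeed, $s[1+q-p_C(s)]-q$ is concave, negative at $0$ and positive at $1$. This fixed point is $\kappa$ precisely when $h=0$.

Given the present actions, the next ones are independent. The next action of $u$ has mean $\kappa+\Phi_u$, where
$$\Phi_u=(1-\lambda_u)h_u/N+\lambda_u(a_u-\kappa)+\delta_ua_u(X_u-\kappa).\tag{4}$$
Stationarity therefore gives, whenever the type of $u$ is fixed,
$$Ea_u-\kappa=\frac{h_u}N+\frac{\chi_u}{\kappa}E[a_u(X_u-\kappa)].\tag{5}$$

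Throughout we use the abbreviations
$$v=\kappa(1-\kappa),\qquad c=c(\kappa)>0,\qquad \alpha_{ij}=\frac{(1-\lambda_i)\lambda_j}{1-\lambda_i\lambda_j}.$$
Note that $1-\alpha_{ij}-\alpha_{ji}=(1-\lambda_i)(1-\lambda_j)/(1-\lambda_i\lambda_j)\ge0$.

## 3. Groups of a given size

### 3.1. Payoff computation

Fix $n$, $\kappa$ and distinct persistences $\lambda_1,\dots,\lambda_m\in(0,1)$. We make the conditioning weak by setting
$$\chi_i=t\hat\chi_i,\qquad h_i=t^\mu\hat h_i,$$
where $t>0$ is small, $\mu=1$ if $d\ne0$, and $\mu=2$ if $d=0$. Let $K_{ij}=\alpha_{ij}\hat\chi_i+\alpha_{ji}\hat\chi_j$.

Consider first a group of given composition, and put $z_u=a_u-\kappa$ and $Z_u=X_u-\kappa$. The stationary law is analytic in $t$. At $t=0$ the actions are independent with mean $\kappa$, so $E[z_ua_wZ_w]=\kappa v/N+O(t)$ for $u\neq w$. Inserting (4) in $E[z_uz_w]=E[\Phi_u\Phi_w]$ gives
$$(1-\lambda_u\lambda_w)E[z_uz_w]=(\lambda_u\delta_w+\lambda_w\delta_u)\kappa v/N+O(t^2),$$
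that is,
$$E[z_uz_w]=t\,vK_{uw}/N+O(t^2).\tag{6}$$
Up to a constant, the payoff of player 1 is
$$(T-P-d\kappa)EZ_1-c\,Ez_1-d\,E[z_1Z_1].$$

If $d\ne0$, Eq. (5) gives $Ez_u=h_u/N+O(t^2)$. In particular, to first order $EZ_1$ does not depend on the type of player 1.

If $d=0$, Eq. (5) first gives $Ez_u=O(t^2)$. Using it again together with (6), we get
$$N\,Ez_u=h_u+t^2\,\frac{v\hat\chi_u}{\kappa N}\sum_{w\ne u}K_{uw}+O(t^3).$$
The part of $N\,EZ_1$ that depends on the type of player 1 is then $t^2v\kappa^{-1}N^{-2}\sum_{w\ne1}\hat\chi_wK_{w1}+O(t^3)$.

Averaging over the opponents, we obtain in both cases
$$NW_i(x)=w(x)-t^\mu\big[c\hat h_i+(Mx)_i\big]+O(t^{\mu+1}),\tag{7}$$
where $w(x)$ does not depend on $i$ and
$$M_{ij}=\begin{cases}d\,vK_{ij},&d\ne0,\\[1mm] \dfrac v\kappa\Big(c\hat\chi_i-\dfrac{T-P}{N}\hat\chi_j\Big)K_{ij},&d=0.\end{cases}\tag{8}$$
The remainder is a polynomial in $x$ whose coefficients are $O(t^{\mu+1})$, so (7) holds in $C^1(\Delta)$.

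### 3.2. Replicator dynamics

We need $y\cdot My>0$ for all nonzero $y$ of zero sum. For $d=0$,
$$y\cdot My=\frac{v}{2\kappa}\Big(c-\frac{T-P}N\Big)\sum_{i,j}y_iy_j(\hat\chi_i+\hat\chi_j)K_{ij}.$$
By Lemma A (Appendix A), the following choices work.

| Payoffs | $\hat\chi_i$ |
|---|---|
| $d>0$ | $\lambda_i/(1-\lambda_i)$ |
| $d<0$, or $d=0$ and $cN<T-P$ | $1$ |
| $d=0$ and $cN>T-P$ | $(1+\lambda_i)/\sqrt{2(1-\lambda_i)}$ |

We call a group size *exceptional* if $d=0$ and $(n-1)(P-S)=T-P$. There is at most one such size, and none unless payoffs are additive.

Given any interior point $x^*$, set $c\hat h_i=(Mx^*)_1-(Mx^*)_i$. Up to a common term, a positive factor and an error $O(t)$ in $C^1$, the payoff vector is now $-M(x-x^*)$. This game coexists at $x^*$. By (3), for small $t$ the strategies satisfy $0<q<p_0<p_1<1$. We have proved the following.

**Proposition 1.** *Let $n\ge2$ be non-exceptional. Prescribe $\kappa$, distinct $\lambda_1,\dots,\lambda_m\in(0,1)$ and an interior point $x^*$. For all small $t>0$, the $m$ strategies above coexist at a point that tends to $x^*$ as $t\to0$.*

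For $d>0$ the proof also allows $\lambda_1=0$. Then $\chi_1=h_1=0$, so type 1 is unconditional, and for $\kappa=1-p$ it is the strategy D. With the experimental payoffs and $n=9$, the defectors of GCS thus coexist with any number of moody types.

## 4. Large groups

### 4.1. Payoff computation

To control the dependence on $n$ we introduce a limiting game. Define $\Gamma_{ij}$ and $e_i$ by the linear equations
$$\Gamma_{ij}=\alpha_{ij}\chi_i(v+\Gamma_j)+\alpha_{ji}\chi_j(v+\Gamma_i)+(1-\alpha_{ij}-\alpha_{ji})\chi_i\chi_j(v+\bar\Gamma),\tag{9}$$
$$e_i=h_i+\chi_i(\bar e+\Gamma_i/\kappa),\tag{10}$$
where $\Gamma_i=\sum_jx_j\Gamma_{ij}$, $\bar\Gamma=\sum_ix_i\Gamma_i$ and $\bar e=\sum_ix_ie_i$. The payoffs of the limiting game are
$$f_i(x)=-c\,e_i-d\,\Gamma_i.\tag{11}$$

Suppose that $0\le\chi_i\le\kappa$ for all $i$. The right-hand sides of (9) and (10) are then contractions in the maximum norm, with factor at most $\kappa$. So the solutions are unique, and they depend smoothly on $x,\alpha,\chi,h$ and $\kappa$. Since $\kappa(v+\kappa^2)=\kappa^2$, the map (9) preserves the range $[0,\kappa^2]$. Hence
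$$0\le\Gamma_{ij}\le\kappa^2.\tag{12}$$

**Proposition 2.** *Let all strategies lie in $\Theta_\varepsilon$, and let $\varepsilon\le\kappa\le1-\varepsilon$, $|h_i|\le H$ and $N>\max(2,H/\varepsilon)$. Then*
$$r_i=\kappa+\frac{e_i}N+O(N^{-2}),\qquad W_i=w(x)+\frac{f_i(x)}N+O(N^{-2}),$$
*where $w$ does not depend on $i$. The constants depend only on $\varepsilon$, $H$ and the payoffs. For fixed $m$, $N(W_i-W_1)-(f_i-f_1)\to0$ in $C^1(\Delta)$ as $N\to\infty$, uniformly in the strategies.*

*Proof.* By (3), $\chi_i<\kappa$ and $1-\lambda_i\ge2\varepsilon$. Lemma B (Appendix B) supplies three facts, valid whenever the types of the players are independent.

- **(i)** A product of centered actions of $k$ distinct players has mean $O(1/N)$ for $k=2$ and $O(N^{-2})$ for $k=3,4$. This remains true if some actions are replaced by their centered squares.
- **(ii)** Changing the law of one player's type changes the mean action of another player by $O(1/N)$. It changes the covariance of two other players by $O(N^{-2})$.
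- **(iii)** The first change in (ii) depends on the law of a third player's type only through a term $O(N^{-2})$.

*Mean actions.* By (5), (i) and (ii),
$$r_i-\kappa=(\chi_ir_i/\kappa)(\bar r-\kappa)+O(1/N).$$
We average over $i$ and use $\sum_ix_i\chi_ir_i/\kappa\le\bar r\le1-\varepsilon$. This gives $\bar r=\kappa+O(1/N)$. So every mean action, conditioned on a bounded number of types, is $\kappa+O(1/N)$.

*Influence of one player.* Fix $j$, and put $I_i=E_{ij}a_1-r_i$ and $\bar I=\sum_ix_iI_i$. We compare expectations under $E_i$ and $E_{ij}$.

- The mean of $a_1a_2$ changes by $O(1/N)$, and it has weight $1/N$ in $a_1X_1$.
- The mean of $a_3$ changes by $\bar I+O(N^{-2})$, by (iii).
- The mean of $a_1a_3$ therefore changes by $\kappa I_i+\kappa\bar I+O(N^{-2})$, by (ii).

Subtracting the two versions of (5) yields $I_i=\chi_i\bar I+O(N^{-2})$. Hence all $I_i$ are $O(N^{-2})$. In particular, $E_ia_2=\bar r+O(N^{-2})$.

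*Covariances.* Let $V_{ij}$ be the covariance of $a_1$ and $a_2$ under $E_{ij}$, and let $V_i=\sum_jx_jV_{ij}$ and $\bar V=\sum_ix_iV_i$. Averaging a covariance over types costs only $O(N^{-2})$, because all conditional means are $\kappa+O(1/N)$. Using (ii), we find that under $E_{ij}$, up to $O(N^{-2})$,
$$\operatorname{Cov}(a_1,X_2)=\frac vN+V_i,\qquad \operatorname{Cov}(X_1,a_2)=\frac vN+V_j,\qquad \operatorname{Cov}(X_1,X_2)=\frac vN+\bar V.$$

Stationarity gives $V_{ij}=\operatorname{Cov}(\Phi_1,\Phi_2)$. With tildes denoting centered variables,
$$\Phi_1=\text{const}+\big(\lambda_i+O(1/N)\big)\tilde a_1+\big(\kappa\delta_i+O(1/N)\big)\tilde X_1+\delta_i\tilde a_1\tilde X_1,$$
and similarly for $\Phi_2$.

The quadratic terms contribute $O(N^{-2})$ to the covariance. To see this, expand $\tilde X_1$ and $\tilde X_2$ to get averages of products of three or four centered actions. Products over distinct players have mean $O(N^{-2})$. Those with exactly one coincidence of players form a fraction $O(1/N)$ of the terms and have mean $O(1/N)$, by (i). The remaining ones form a fraction $O(N^{-2})$. Also, $E[\tilde a_1\tilde X_1]\,E[\tilde a_2\tilde X_2]=O(N^{-2})$.

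Therefore, up to $O(N^{-2})$,
$$(1-\lambda_i\lambda_j)V_{ij}=\lambda_j\kappa\delta_i\Big(\frac vN+V_j\Big)+\lambda_i\kappa\delta_j\Big(\frac vN+V_i\Big)+\kappa^2\delta_i\delta_j\Big(\frac vN+\bar V\Big).$$
Since $\kappa\delta_i=\chi_i(1-\lambda_i)$, the numbers $NV_{ij}$ solve (9) up to $O(1/N)$. By contraction, $NV_{ij}=\Gamma_{ij}+O(1/N)$.

*Payoffs.* We now have $E_i[a_1X_1]=r_i\bar r+\Gamma_i/N+O(N^{-2})$. By (5), the numbers $N(r_i-\kappa)$ solve (10) up to $O(1/N)$, which gives the expansion of $r_i$. By (1),
$$W_i=P+(T-P)\bar r-c(\bar r)\,r_i-d\,\Gamma_i/N+O(N^{-2}),$$
which gives that of $W_i$.

*Derivatives.* Let $g=W_i-W_1-(f_i-f_1)/N$. Then $\|g\|_\infty=O(N^{-2})$. The third derivatives of $g$ are bounded uniformly in $N$, by the last part of Lemma B. A one-sided three-point difference formula with step $\theta$ gives $\|g'\|_\infty=O(N^{-2}/\theta+\theta^2)$. The choice $\theta=N^{-2/3}$ makes this $O(N^{-4/3})=o(1/N)$. ∎

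### 4.2. Weak conditioning

From now on, $U$ is any non-empty open subset of the interior of $\Delta$.

**Theorem 1.** *Let $m\ge2$ and $0<\varepsilon<1/2$. There is $\gamma>0$ such that, for every non-exceptional $n\ge2$, the $m$-tuples in $\Theta_\varepsilon^m$ that coexist at a point of $U$ contain an open set of volume at least $\gamma\,n^{-(m-1)}$.*

*Proof.* Take $\kappa=1/2$, distinct $\lambda_i\in(0,1-2\varepsilon)$ and $x^*\in U$. For small $t$, the strategies of Sec. 3 lie in the interior of $\Theta_\varepsilon$. For each non-exceptional $n$, Proposition 1 thus gives a non-empty open set of coexisting tuples. It remains to treat all large $n$ together.

Insert $\chi_i=t\hat\chi_i$ and $h_i=t^\mu\hat h_i$ in (9)–(11). Then $\Gamma_{ij}=tvK_{ij}+O(t^2)$ and $\bar e=O(t^\mu)$. Consequently, in $C^1$,
$$f_i=-t^\mu\big[c\hat h_i+(Mx)_i\big]+O(t^{\mu+1}),$$
where $M$ is given by (8) with $N=\infty$. Choose $\hat\chi$ and $\hat h$ as in Sec. 3.2, and fix $t$ so small that the game $f$ coexists at a point of $U$.

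Keep $h_1=0$, and let the $3m$ parameters $(\kappa,\lambda_1,\dots,\lambda_m,\chi_1,\dots,\chi_m,h_2,\dots,h_m)$ range over a small box around these values. If the box is small enough, Proposition 2 gives an $n_0$ such that all these tuples lie in $\Theta^m_\varepsilon$ and coexist at a point of $U$ for $n\ge n_0$.

The map (3) from the box to the tuples is injective, because $\kappa$ is the fixed point of the response curve of type 1. That fixed point is simple, so the map is a diffeomorphism. Each of $h_2,\dots,h_m$ enters only through $h_i/N$. The Jacobian is therefore $N^{-(m-1)}$ times a factor bounded away from zero. ∎

### 4.3. Strong conditioning

The sensitivities in Theorem 1 do not decrease with $n$, but they are small. They need not be small if the types act on different time scales.

**Theorem 2.** *Let X be any strategy with $0<q\le p_0<p_1<1$, and let $m\ge2$ and $\eta>0$. There are $\varepsilon>0$ and $n_0$ such that, for every $n\ge n_0$, some $m$ strategies in $\Theta_\varepsilon$ coexist at a point of $U$ and all have response curves within $\eta$ of that of X.*

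*Proof.* Let $\kappa$ be the fixed point of the response curve of X, and let $\chi$ be its sensitivity. By (3), $0<\chi<\kappa$. After an arbitrarily small change of $\chi$, we may assume that $b=c\chi/\kappa+d$ is nonzero. Let $\sigma$ be the sign of $b$, and set
$$\chi_i=\chi+\sigma ti,\qquad h_i=t\hat h_i,\qquad \lambda_i=1-\xi^i.$$

As $\xi\to0$, $\alpha_{ij}$ tends to $1$, $1/2$ or $0$ according as $i<j$, $i=j$ or $i>j$. In this limit (9) becomes
$$\Gamma_{ij}=\Gamma_{ji}=\chi_i(v+\Gamma_j)\qquad(i\le j).\tag{13}$$
Subtracting consecutive rows, we get
$$\Big(1-\sum_{j<k}x_j\chi_j\Big)(\Gamma_k-\Gamma_{k-1})=\sigma t\sum_{j\ge k}x_j(v+\Gamma_j).$$

At $t=0$ we have $v+\Gamma_j=v/(1-\chi)$, and $\bar e$ does not depend on $x$. Put $Y_k=\sum_{j\ge k}x_j$. From (10) and (11), in $C^1$,
$$f_k-f_{k-1}=t\big[B-c(\hat h_k-\hat h_{k-1})-g(Y_k)\big]+O(t^2),\qquad g(Y)=\frac{|b|\,vY}{(1-\chi)(1-\chi+\chi Y)},$$
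where $B$ is a constant. Choose $\hat h$ so that every bracket vanishes at a given $x^*\in U$. For $y$ of zero sum, summation by parts gives
$$y\cdot f'(x)\,y=-t\sum_{k=2}^m g'(Y_k)\Big(\sum_{j\ge k}y_j\Big)^2+O(t^2|y|^2).$$
Since $g'>0$, this game coexists at a point of $U$ for small $t$.

Fix such a $t$. Then fix $\xi>0$ so small that coexistence persists and $p_0>q$ for every type. By (3), the strategies lie in a common $\Theta_\varepsilon$ for all large $n$, so Proposition 2 applies. Response curves do not depend on $\lambda$, so they are within $\eta$ of that of X when $t$ is small and $n$ is large. ∎

### 4.4. The strategy fitted to the experiment

Take the experimental payoffs, so that $f_i=-3(\kappa e_i+\Gamma_i)$. Let type 1 be the strategy that GCS report for experiment 1, namely $(q,p_0,p_1)=(0.26,0.44,0.60)$. Its fixed point is $\kappa\approx0.3396$. At this level $h_1=0$, $\lambda_1\approx0.2343$ and $\chi_1\approx0.0710$.

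Let type 2 have $\chi_2=0.3$, $h_2=-0.2\,v/\kappa$ and $\lambda_2$ close to 1. As $\lambda_2\to1$, Eq. (13) holds for $\Gamma_{12}$ and $\Gamma_{22}$, while $\alpha_{11}=\lambda_1/(1+\lambda_1)$. Solving (9) and (10) at the two corners gives the following values, in units of $v$.

| | $\Gamma_1$ | $\Gamma_2$ | $\kappa e_1$ | $\kappa e_2$ | $(f_2-f_1)/3$ |
|---|---|---|---|---|---|
| $x_2=0$ | 0.031 | 0.076 | 0.002 | −0.176 | +0.133 |
| $x_2=1$ | 0.101 | 0.429 | 0.000 | −0.102 | −0.225 |

Fix $\lambda_2$ close enough to 1. By Proposition 2, for all large $n$ the polynomial $W_2-W_1$ is positive at $x_2=0$ and negative at $x_2=1$. It therefore has a zero at which it passes from positive to negative. This zero is an asymptotically stable rest point, and it stays bounded away from both corners.

By (3), a player of type 2 changes her action in a given round with probability at most $(1-\lambda_2)(1+\chi_2)<2(1-\lambda_2)$. In a session of $L$ rounds she thus never changes it, except with probability at most $2L(1-\lambda_2)$. This can be made as small as we wish. Her action is cooperation with probability $\kappa+O(1/n)$.

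An observer of this equilibrium would record three classes of players. There are moody conditional cooperators with exactly the fitted parameters, steady defectors, and about half as many steady cooperators.

## 5. Limits to coexistence

The types constructed above all cooperate at nearly the same rate, and their biases must be tuned. Neither feature can be avoided.

**Theorem 3.** *For each $\varepsilon$ there is a constant $A$, independent of $m$ and $n$, for which (a) and (b) hold.*

*(a) At every rest point with strategies in $\Theta_\varepsilon$, any two types that are present satisfy*
$$|r_i-r_j|\le\frac{|d|\,\bar r^{\,2}}{c(\bar r)\,(n-1)}+\frac A{n^2}.\tag{14}$$

*(b) The $m$-tuples in $\Theta_\varepsilon^m$ that have an interior rest point occupy a volume of at most $A^mn^{-(m-1)}$.*

*The leading coefficient in (14) is optimal in the following sense.*

*(c) For every $\kappa\in(0,1)$ and $\eta>0$ there is $\varepsilon>0$ such that, for all large $n$, two strategies in $\Theta_\varepsilon$ have an asymptotically stable interior rest point with $\bar r=\kappa+O(1/n)$ and*
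$$(n-1)|r_1-r_2|\ge|d|\kappa^2/c(\kappa)-\eta.$$

For the experimental payoffs, and whenever $P=S$, the bound (14) is simply $\bar r/(n-1)+A/n^2$.

*Proof.* (a) Discard the absent types and take $\kappa=\bar r\in[\varepsilon,1-\varepsilon]$, so that $c\ge\varepsilon(T-R)$. Facts (i) and (ii) require no assumption on the biases. With (1), they give
$$W_i=P+(T-P)\kappa-c\,r_i+O(1/N).$$
All payoffs are equal at a rest point, so $r_i=\kappa+O(1/N)$. The same facts give $E_i[a_1(X_1-\kappa)]=O(1/N)$, and $\chi_i/\kappa\le1/\varepsilon$. By (5), $|h_i|\le H$ for a constant $H$ that depends only on $\varepsilon$ and the payoffs.

For large $N$, Proposition 2 now applies and yields
$$c(e_i-e_j)=-d(\Gamma_i-\Gamma_j)+O(1/N).$$
Together with (12), this proves (14). Small values of $N$ are absorbed in $A$.

(b) The bound $|h_i|\le H$ says that the quantity
$$q-s+(p_0-q)s+\delta s^2$$
is $O(1/N)$ at $s=\bar r$ for every type. The same is then true when $s$ is the multiple of $1/N$ nearest to $\bar r$. For given $s$, $p_0-q$ and $\delta$, this confines $q$ to an interval of length $O(1/N)$. There are $N+1$ choices of $s$, so the total volume is at most $(N+1)\,[O(1/N)]^m$.

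(c) Let type 1 be unconditional, with $\lambda_1=\chi_1=h_1=0$. Then $e_1=\Gamma_{11}=\Gamma_{12}=0$. Let type 2 have $\chi_2=\psi<\kappa$, and write $s=x_2$. In the limit $\lambda_2\to1$, Eqs. (9)–(11) give
$$\Gamma_2=\frac{v\psi s}{1-\psi s},\qquad f_2-f_1=-\frac{G(s)}{1-\psi s},\qquad G(s)=ch_2+\frac{c\psi}{\kappa}\Gamma_2+dv\psi s.$$

As $(s,\psi)\to(1,\kappa)$,
$$\Gamma_2\to\kappa^2,\qquad G'(s)\to v\kappa\big[c/(1-\kappa)^2+d\big].$$
The last limit is positive. This is clear for $d\ge0$, and for $d<0$ it follows from $c+(1-\kappa)d=T-R>0$.

Choose $(s^*,\psi)$ close to $(1,\kappa)$, and choose $h_2$ so that $G(s^*)=0$. Then $f_2-f_1$ passes from positive to negative at $s^*$. For fixed $\lambda_2$ close to 1 and all large $n$, the polynomial $W_2-W_1$ does so too, at a point near $s^*$. At this stable rest point $N(r_2-r_1)=-d\,\Gamma_2/c+O(1/N)$, which proves the claim. ∎

Theorems 1 and 3(b) together show that, for fixed $m$ and $\varepsilon$, the volume of coexisting tuples has exact order $n^{-(m-1)}$. Part (a) has a direct consequence for the strategies C and D, whose rates differ by $2p-1$. Once $n$ exceeds a constant multiple of $1/(2p-1)$, with the constant depending on $\varepsilon$ and the payoffs, no mixture of moody types from $\Theta_\varepsilon$ can keep both of them at a rest point.

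## 6. Discussion

The question of GCS has a two-sided answer. Variability among moody conditional cooperators does sustain mixed equilibria, and group size places no limit on the number of types. At fixed error rates, however, the types in a large group cooperate almost equally often. The negative result of GCS for infinite groups thus extends to arbitrary mixtures as a statement about long-run cooperation rates, but it does not rule out diversity of strategies in any finite group.

The mechanism is simplest for $d>0$, the case of the experiment. Players with similar persistence fall into step with each other. Being in step is costly when $T+S>R+P$, so rare types have an advantage. The effect is of order $1/n$. This sets both the width of the region of coexistence and the largest difference in cooperation that selection can tolerate.

Section 4.4 suggests another reading of the data. The steady cooperators and steady defectors of a short session could be a single slow moody type, observed in its two moods. This could be tested, because over long enough times the two classes should exchange members. We offer it only as a possibility. We have not estimated how large $n$ must be in that example, so it is not established for $n=9$, although Proposition 1 and Theorem 1 are. Nor do we claim that the apparent classes earn equal payoffs within a session.

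Two questions remain open. One is the exceptional group size for additive payoffs, where the matrix (8) is antisymmetric and higher orders decide stability. The other is whether mutation and selection can bring a population into the narrow region where many types coexist.

## Appendix A. Three quadratic forms

**Lemma A.** *Let $\lambda_1,\dots,\lambda_m\in(0,1)$ be distinct, let $K_{ij}=\alpha_{ij}\hat\chi_i+\alpha_{ji}\hat\chi_j$, and let $y\ne0$ have zero sum.*

*(a) If $\hat\chi_i=\lambda_i/(1-\lambda_i)$, then $y\cdot Ky>0$. This also holds if $\lambda_1=0$.*

*(b) If $\hat\chi_i=1$, then $y\cdot Ky<0$.*

*(c) If $\hat\chi_i=(1+\lambda_i)/\sqrt{2(1-\lambda_i)}$, then $\sum_{i,j}y_iy_j(\hat\chi_i+\hat\chi_j)K_{ij}>0$.*

*Proof.* Put $B_k=\sum_iy_i\lambda_i^k$. Then $B_0=0$, and by the Vandermonde determinant not all $B_k$ vanish.

In case (a), $K_{ij}=2\lambda_i\lambda_j/(1-\lambda_i\lambda_j)$, so $y\cdot Ky=2\sum_{k\ge1}B_k^2>0$.

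In case (b), $K_{ij}=1-(1-\lambda_i)(1-\lambda_j)/(1-\lambda_i\lambda_j)$, so $y\cdot Ky=-\sum_{k\ge0}(B_k-B_{k+1})^2<0$.

In case (c), let $\varphi(z)=\sqrt{(1-z)/2}$ and $\varphi_i=\varphi(\lambda_i)$. We have
$$\hat\chi_i^2(1-\lambda_i)=\tfrac12(1+\lambda_i)^2,\qquad \hat\chi_i(1-\lambda_i)=(1+\lambda_i)\varphi_i,\qquad (1+\lambda_i)\lambda_j=(1+\lambda_j)-(1-\lambda_i\lambda_j).$$
These identities give
$$(\hat\chi_i+\hat\chi_j)K_{ij}=(1+\lambda_i)(1+\lambda_j)\frac{1-\varphi_i\varphi_j}{1-\lambda_i\lambda_j}+\hat\chi_i\hat\chi_j-\frac{1+\lambda_i}2-\frac{1+\lambda_j}2 .$$
The last two terms contribute nothing, because $y$ has zero sum. The term $\hat\chi_i\hat\chi_j$ contributes a square.

For the first term we use Pick's theorem (see Agler and McCarthy, 2002). If $\varphi$ is a holomorphic map of the unit disc into itself, the matrix $(1-\varphi_i\overline{\varphi_j})/(1-\lambda_i\overline{\lambda_j})$ at distinct points is positive semidefinite. It is singular only if $\varphi$ is a finite Blaschke product. Our $\varphi$ maps the disc into itself and is not rational, so the first term is positive definite. ∎

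## Appendix B. Correlations between players

We use a graphical construction (Harris, 1978) and count collisions between backward histories, as in proofs of propagation of chaos (Graham and Méléard, 1997). Types may carry labels that have no effect on play.

**Lemma B.** *Let the players have independent types with strategies in $\Theta_\varepsilon$, not necessarily identically distributed. Let $k\in\{2,3,4\}$. For $u=1,\dots,k$, let $F_u$ be a function of the type and action of player $u$, with $|F_u|\le1$ and $EF_u=0$. Then*
$$|E[F_1\cdots F_k]|=O\big(N^{-\lceil k/2\rceil}\big),\tag{15}$$
*with a constant depending only on $\varepsilon$. Facts (i)–(iii) of Sec. 4.1 follow. Moreover, for fixed $m$, the third derivatives of $W_i$ on $\Delta$ are bounded uniformly in $n$ and in the strategies.*

*Proof.* In every round, give player $u$ an independent instruction.

| Instruction | Probability | New action |
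|---|---|---|
| cooperate | $q$ | $1$ |
| repeat | $p_0-q$ | $a_u$ |
| consult $w$, for each $w\ne u$ | $\delta/N$ | $a_ua_w$ |
| defect | $1-p_1\ge\varepsilon$ | $0$ |

This reproduces the moody rule. The *record* of a player consists of her type and all her instructions. Records of different players are independent.

To find the action of $u$ at time 0, we *trace* it backwards. Start from the list $\{(u,0)\}$, and read the instruction at one unread point $(w,\tau)$ of the list at a time, in a fixed order.

- "Cooperate" adds nothing to the list.
- "Repeat" adds $(w,\tau-1)$.
- "Consult $w'$" adds $(w,\tau-1)$ and $(w',\tau-1)$.
- "Defect" stops the trace with output 0.

If no unread point remains, the output is 1. Each reading stops the trace with probability at least $\varepsilon$, so the trace is almost surely finite. The outputs agree with the chain started in any state sufficiently long ago, so they have the stationary joint law.

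Let $S_u$ be the set of players whose instructions are read in the trace of $u$. For any set $S$, the variable $F_u\mathbf 1\{S_u=S\}$ depends only on the records of the players in $S$.

*Cancellation.* For $J\subseteq\{1,\dots,k\}$, let $E^J$ denote the expectation when each $u\in J$ is traced in her own independent copy of all the records. If $J\neq\emptyset$, then $E^J[F_1\cdots F_k]=0$. Hence
$$E[F_1\cdots F_k]=\sum_J(-1)^{|J|}E^J[F_1\cdots F_k].$$

Call $u$ *isolated* if $S_u$ is disjoint from the other $k-1$ sets. Fix values of $S_1,\dots,S_k$ for which some index is isolated, and let $u$ be the first such index. By independence of the records, the contribution of these values is the same whether or not $u\in J$. These contributions therefore cancel in pairs. It remains to bound, for each $J$, the probability that no index is isolated.

*Collisions.* Condition on all types and run the $k$ traces in turn. Number the *fresh* instructions, meaning those not read before in the same copy. Call a fresh instruction a *collision* if it consults one of the players $1,\dots,k$, or a player consulted by an earlier fresh instruction. Given the past, the $l$-th fresh instruction is a collision with probability at most $(k+l)/N$. It is "defect" with probability at least $\varepsilon$.

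Join the owner of each fresh consultation to the player consulted. The set $S_u$ lies in the component of $u$ in this graph. An edge that is not a collision attaches a new vertex, so only collisions can merge components. If no index is isolated, the players $1,\dots,k$ lie in at most $\lfloor k/2\rfloor$ components. This requires at least $\lceil k/2\rceil$ collisions.

Every fresh "defect" ends a trace, so fewer than $k$ of them precede any fresh instruction. Let $\beta(l)=\Pr\{\mathrm{Bin}(l,\varepsilon)<k\}$, which decays exponentially in $l$. By successive conditioning, the probabilities of at least one and at least two collisions are bounded respectively by
$$\frac1N\sum_{l\ge1}\beta(l-1)(k+l)\qquad\text{and}\qquad\frac1{N^2}\sum_{1\le l<l'}\beta(l-1)\beta(l'-l-1)(k+l)(k+l').$$
Both sums converge, which proves (15).

*Consequences.* Fact (i) is a special case of (15). To compare two laws for the type of player $w$, let a fair sign $\zeta_w$, kept as a label, choose between them. The change in $Ea_1$ is $2E[\tilde a_1\zeta_w]$. The change in $\operatorname{Cov}(a_1,a_2)$ is $2E[\tilde a_1\tilde a_2\zeta_w]$. The mixed difference in (iii) is $4E[\tilde a_1\zeta_w\zeta_{w'}]$. So (15) gives (ii) and (iii).

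*Derivatives.* By (1), $W_i$ is an affine combination of $E_ia_1$, $E_ia_2$ and $E_i[a_1a_2]$. Each of these is the probability that a trace, started from one or two points, has output 1. The probability that this happens after exactly $l$ readings is a polynomial in $x$ of degree at most $l$. On $\Delta$ it is bounded by $(1-\varepsilon)^l$.

Markov's inequality on a convex body (Wilhelmsen, 1974) bounds the gradient of a polynomial of degree $l$ by a constant times $l^2$ times its maximum modulus. Applying it three times, we bound the third derivatives of $W_i$ by a constant times $\sum_ll^6(1-\varepsilon)^l$, which is finite. ∎

## References

Agler, J., McCarthy, J.E., 2002. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society.

Allmeier, S., Gast, N., 2022. Mean field and refined mean field approximations for heterogeneous systems: it works! arXiv:2111.01594.

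Boyd, R., Richerson, P.J., 1988. The evolution of reciprocity in sizable groups. J. Theor. Biol. 132, 337–356.

Cimini, G., Sánchez, A., 2014. Learning dynamics explains human behaviour in Prisoner's Dilemma on networks. J. R. Soc. Interface 11, 20131186.

Ezaki, T., Horita, Y., Takezawa, M., Masuda, N., 2016. Reinforcement learning explains conditional cooperation and its moody cousin. PLoS Comput. Biol. 12, e1005034.

Gast, N., Latella, D., Massink, M., 2018. A refined mean field approximation of synchronous discrete-time population models. arXiv:1807.08585.

Graham, C., Méléard, S., 1997. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. Ann. Probab. 25, 115–132.

Grujić, J., Fosco, C., Araujo, L., Cuesta, J.A., Sánchez, A., 2010. Social experiments in the mesoscale: humans playing a spatial Prisoner's Dilemma. PLoS ONE 5, e13749.

Grujić, J., Cuesta, J.A., Sánchez, A., 2012. On the coexistence of cooperators, defectors and conditional cooperators in the multiplayer iterated Prisoner's Dilemma. J. Theor. Biol. 300, 299–308. arXiv:1202.0187.

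Grujić, J., Gracia-Lázaro, C., Milinski, M., Semmann, D., Traulsen, A., Cuesta, J.A., Moreno, Y., Sánchez, A., 2014. A comparative analysis of spatial Prisoner's Dilemma experiments: conditional cooperation and payoff irrelevance. Sci. Rep. 4, 4615.

Harris, T.E., 1978. Additive set-valued Markov processes and graphical methods. Ann. Probab. 6, 355–378.

Hofbauer, J., Sandholm, W.H., 2009. Stable games and their dynamics. J. Econ. Theory 144, 1665–1693.

Levins, R., 1979. Coexistence in a variable environment. Am. Nat. 114, 765–783.

Meszéna, G., Gyllenberg, M., Pásztor, L., Metz, J.A.J., 2006. Competitive exclusion and limiting similarity: a unified theory. Theor. Popul. Biol. 69, 68–87.

Otsubo, K., Kido, Y., Mori, R., 2026. Partial exploiters sustain cooperation: the hump-shaped strategy stably coexists with unconditional cooperators. arXiv:2604.23293.

Wilhelmsen, D.R., 1974. A Markov inequality in several dimensions. J. Approx. Theory 11, 216–220.

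Ying, L., 2026. Second-order steady-state approximation of heterogeneous mean-field models. arXiv:2611.24123.
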